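# A Dichotomy for Binary Quantified Constraint Satisfaction Problems with a Forbidden Ordered Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the hybrid classes of binary Quantified Constraint Satisfaction Problems (QCSPs) obtained by forbidding one pattern whose variables are ordered by the quantifier prefix. The pattern may have any size and may prescribe both allowed and forbidden pairs. Its variables are totally ordered, or partially ordered with a last variable, and its values carry no order or disequalities. Every such class is in P or is PSPACE-complete, and the criterion can be tested in polynomial time. The proof identifies two tractable classes: the *brace-free* instances, which strictly extend the broken-triangle property, and the *hereditarily chordal* instances. Unless P = PSPACE, these are the only maximal tractable classes that are defined by such patterns on at most three variables and contain all forests ordered from their roots. The same holds for classical CSPs unless P = NP.

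## Introduction

A Quantified Constraint Satisfaction Problem (QCSP) is a game in which two players assign variables in a prescribed order, and one of them tries to satisfy a set of constraints. Deciding the winner is PSPACE-complete, even for binary constraints. Tractable classes have been found by restricting the relations (Börner et al. 2003) or the constraint network (Gottlob, Greco, and Scarcello 2005). *Hybrid* classes restrict the way in which the two interact.

For the classical CSP, a standard way to define a hybrid class is to forbid a pattern of allowed and forbidden pairs. The leading example is the Broken-Triangle Property (BTP), which generalizes tree structure (Cooper, Jeavons, and Salamon 2010). Complexity classifications are known for patterns with forbidden pairs only (Cohen et al. 2012) and for patterns on two constraints (Cooper and Escamocher 2012). Cooper and Živný (2017) determined which simple partially ordered patterns are solved by arc consistency, and Carbonnel et al. (2019) obtained a partial classification for singleton arc consistency. The BTP has also been relaxed by assuming that the instance is already strongly consistent (Jégou and Terrioux 2015), and by adding counting and quantification over values to patterns (Cooper, El Mouelhi, and Terrioux 2019).

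Gao, Yin, and Zhou (2011) brought hybrid tractability to QCSPs. They proved that the BTP suffices when it holds in the order of the prefix, and gave further sufficient conditions involving shifted variables and ordered domains. They asked which hybrid restrictions make QCSPs tractable and how far the tractability frontier can be moved. We know of no earlier classification of forbidden patterns for QCSPs.

This paper locates the frontier for single patterns that are ordered by the prefix, have a last variable, and have unstructured values. We first show that broken triangles are harmless unless they are *braced*. We then give a second tractable class, incomparable with the first, and a family of classes with bounded memory. To our knowledge the first two classes are new even for CSPs. Finally, we prove that every pattern with a forbidden pair either leads to one of these three algorithms, after a bounded number of moves, or defines a PSPACE-complete class (Theorem 4). The same reductions show that three-variable patterns of this kind give exactly two maximal tractable generalizations of trees, unless P = PSPACE (Theorem 5).

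## Preliminaries

### Problem Definitions

**Definition 1.** A *binary QCSP* $P$ has variables $x_1<\dots<x_n$, listed in prefix order. Each variable $x$ has a quantifier, $\exists$ or $\forall$, and a nonempty domain $D(x)$ of size at most $d$. Each pair of variables has a relation of allowed pairs of values, which is complete if no constraint is given. Domains and relations are listed in the input.

We regard the domains as disjoint. For values of different variables, we write $a\sim b$ if the pair is allowed, and say that $a$ and $b$ are *compatible* or *support* each other. Otherwise they *conflict*, and we write $a\not\sim b$. An assignment to some of the variables is *consistent* if its values are pairwise compatible. A *solution* is a consistent assignment to all variables, not a strategy.

The existential and universal players assign their own variables in prefix order. The instance is *true* if the existential player can force the outcome to be a solution. A CSP is an instance without universal variables.

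Let $s$ be a consistent assignment to the first $i$ variables. The *residual instance* $P_s$ consists of the other variables, restricted to the values compatible with $s$. If this empties a domain or removes a value of a universal variable, we call $s$ *dead*, and the existential player loses from $s$. Otherwise the game from $s$ is equivalent to $P_s$. Thus, for fixed $k$, deciding $P$ reduces to deciding at most $d^k$ residual instances. We call this *branching on the first $k$ variables*.

**Definition 2.** A *box* $B$ on a set $C$ of variables gives a nonempty set $B(x)\subseteq D(x)$ for each $x\in C$. We write $\mathrm{Sol}(B)$ for the set of consistent assignments to $C$ inside $B$. The box is *arc consistent* if each of its values has a support in $B$ at every other variable of $C$. The graph $\Gamma(B)$ joins two variables of $C$ if they have conflicting values in $B$.

*Neighbours* in an instance are taken with respect to the box of full domains. An instance is a *forest* if every variable has at most one earlier neighbour.

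### Patterns

**Definition 3.** An *ordered pattern* $\chi$ has a finite, partially ordered set of variables with a greatest element, its *last variable*. Each variable has a finite set of *points*. Some pairs of points of different variables are *positive edges*, and some other such pairs are *negative edges*.

The pattern *occurs* in $P$ if there are an injective order-preserving map $h$ from its variables to those of $P$, and maps from the points of each variable $v$ to $D(h(v))$, that send positive edges to compatible pairs and negative edges to conflicts. The maps on points need not be injective. The class of instances in which $\chi$ does not occur is $\mathrm{QCSP}(\overline\chi)$.

This is the usual notion of occurrence (Cooper and Živný 2017), with the variable order fixed by the prefix. For fixed $\chi$, membership in the class can be tested in polynomial time.

A variable of $\chi$ is *active* if one of its points lies on a negative edge. The *core* $\chi^\circ$ is the restriction of $\chi$ to its active variables.

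The classification uses the following instances on Boolean domains. Their quantifiers play no role.

**Definition 4.** On variables $x\prec z$, or $x\prec y\prec z$, where $\prec$ denotes the prefix order, define the following instances by comparing values.

| Instance | Constraints |
|---|---|
| $N$ | $x\le z$ |
| $E$ | $x=z$ |
| $S$ | $z\le x$ and $z\le y$ |
| four *open gadgets* | one of $x\le z$, $x=z$, together with one of $z\le y$, $z=y$ |
| four *closed gadgets* | the constraints of an open gadget, together with $y\le x$ |

An instance *contains* one of these if it has a box equal to it up to renaming values, with the order of variables kept. If $P$ contains $G$ and $\chi$ occurs in $G$, then $\chi$ occurs in $P$.

## Basic Tractable Class

**Definition 5.** Let $x,y$ be distinct variables before $z$. A *broken triangle* consists of $a\in D(x)$, $b\in D(y)$ and $\gamma,\delta\in D(z)$ with
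$$a\sim b,\qquad a\sim\gamma,\qquad b\sim\delta,\qquad a\not\sim\delta,\qquad b\not\sim\gamma .$$
It is *braced* if there are $a'\in D(x)$ and $b'\in D(y)$ such that $(a,b',\gamma)$ and $(a',b,\delta)$ are consistent. An instance is *brace-free* if it has no braced broken triangle.

The basic class of Gao, Yin, and Zhou (2011) forbids all broken triangles. The brace-free class contains it and is also defined by one ordered pattern.

**Example 1.** Let $x,y,z$, in this order, range over $\mathbb Z_3$, with $x=y$, $z-x\in\{0,1\}$ and $z-y\in\{0,2\}$. The solutions are the three constant triples. A braced broken triangle would require two different solutions $s,t$ with $s_x\sim t_y$, so the instance is brace-free. It violates the BTP in every order, because each of the compatible pairs $(x,y)=(0,0)$, $(x,z)=(0,1)$ and $(y,z)=(0,2)$ has incomparable sets of supports at the third variable.

The Boolean CSP $x=y$, $y=z$, $x\ne z$ is brace-free, arc consistent and false. Hence arc consistency does not decide the class.

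**Lemma 1.** *An instance is brace-free if and only if it contains no open gadget and no closed gadget.*

*Proof.* In a braced broken triangle we have $a\ne a'$, $b\ne b'$ and $\gamma\neq\delta$. Give $a,b',\gamma$ the name 1 and $a',b,\delta$ the name 0. Definition 5 fixes all pairs except $a'\gamma$, $b'\delta$ and $a'b'$. The eight ways to decide these three pairs give exactly the eight gadgets. □

The algorithm runs path consistency on a separate table of *live* pairs. Initially all compatible pairs are live. The symbols $\sim$ and $\not\sim$ always refer to the original relations. Apply the following rules until none applies, removing the live pairs of a value whenever that value is deleted.

- **R1.** Remove a live pair $ab$ if some third variable has no value $c$ with both $ac$ and $bc$ live.
- **R2.** Delete a value that has no live partner at some other variable.
- **R3.** Delete a value that conflicts with a value in the original domain of a later universal variable.

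**Lemma 2.** *Suppose that $P$ is brace-free and that the rules empty no domain. Every consistent assignment of surviving values to variables before $z$ is compatible with some surviving value of $z$.*

*Proof.* For surviving values $a,b$ of variables before $z$, write $a\to_z b$ if some live partner of $a$ in $D(z)$ conflicts with $b$. There are no loops. We show that $\to_z$ has no directed cycle within a consistent assignment. This suffices: a nonempty assignment then has a sink, and any live partner of the sink at $z$ is compatible with the whole assignment.

Suppose otherwise. Among all $z$ and all consistent assignments of surviving values, choose a shortest cycle
$$a_1\to_z a_2\to_z\dots\to_z a_m\to_z a_1 .$$
Choose $\gamma_i\in D(z)$ with $a_i\gamma_i$ live and $\gamma_i\not\sim a_{i+1}$, taking indices modulo $m$. By R1, every live pair extends to a consistent triple at any third variable. If $m=2$, then $a_1,a_2,\gamma_1,\gamma_2$ is therefore a braced broken triangle. So $m\ge3$.

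Rotate the cycle so that the variable $w$ of $a_m$ is the latest of its variables. By minimality, $\to_w$ has no cycle on $a_1,\dots,a_{m-1}$, so it has a sink $a_i$ there. By R1 there is $c\in D(w)$ with $a_ic$ and $c\gamma_i$ live. Since $a_i$ is a sink, $c$ is compatible with all of $a_1,\dots,a_{m-1}$.

We claim that $c\not\sim\gamma_{m-1}$. First, $a_1\sim\gamma_{m-1}$, since otherwise $a_{m-1}\to_z a_1$ would close a shorter cycle. Hence $a_1,a_m,\gamma_{m-1},\gamma_m$ is a broken triangle. Its live side $a_m\gamma_m$ extends to the variable of $a_1$. If $c\sim\gamma_{m-1}$, then $c$ extends its other side $a_1\gamma_{m-1}$ to $w$, and the triangle is braced. This proves the claim.

The claim gives $a_{m-1}\to_z c$. It also gives $i\ne m-1$, because $c\sim\gamma_i$. Moreover, $\gamma_i$ witnesses $c\to_z a_{i+1}$. Therefore
$$c\to_z a_{i+1}\to_z\dots\to_z a_{m-1}\to_z c$$
is a cycle of length $m-i<m$ within a consistent assignment of surviving values. This is a contradiction. □

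**Theorem 1.** *Brace-free QCSPs can be decided in time $O(n^3d^3)$.*

*Proof.* Apply the rules. Answer false if a domain becomes empty or a universal variable loses a value, and true otherwise.

Suppose that $P$ has a winning strategy. By induction, the rules never remove a value or a pair that appears in a play following this strategy. For R3, note that the universal player could continue such a play with any value of the later variable. Every universal value appears in some play, so the algorithm answers true.

Conversely, suppose that it answers true. The existential player maintains a consistent assignment of surviving values. Lemma 2 provides a move at each existential variable. At a universal variable all values survive, and by R3 they are compatible with all surviving earlier values. So $P$ is true.

For the time bound, keep a counter of the witnesses for each test in R1 and R2. There are $O(n^2d^2)$ pairs, and removing one changes $O(nd)$ counters. □

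## Further Tractable Classes

### Hereditarily chordal instances

**Definition 6.** An instance is *hereditarily chordal* if, for every arc consistent box $B$, the earlier neighbours of each variable in $\Gamma(B)$ are pairwise adjacent in $\Gamma(B)$.

This class is also defined by one pattern. Let $\chi_{\rm ch}$ have variables $x<y<z$ and points $x_i,y_i,z_i$ for $1\le i\le4$. Its positive edges are $x_iy_j$, $x_iz_i$ and $y_iz_i$ for all $i,j$. Its negative edges are $x_1z_2$ and $y_3z_4$.

**Lemma 3.** *The following are equivalent:*

1. *$P$ is hereditarily chordal;*
2. *$\chi_{\rm ch}$ does not occur in $P$;*
3. *$P$ contains neither $S$ nor an open gadget.*

*Proof.* The image of $\chi_{\rm ch}$ is an arc consistent box in which $x$ and $y$ are adjacent to $z$ but not to each other. So (1) implies (2). The pattern occurs in $S$ and in each open gadget, by sending each triple $(x_i,y_i,z_i)$ to a suitable one of $000$ and $111$. So (2) implies (3).

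Suppose that (1) fails in a box $B$, at nonadjacent earlier neighbours $x,y$ of $z$. Call two values of $B(z)$ *$x$-equivalent* if they have the same supports in $B(x)$, and define $y$-equivalence likewise. Some value of $B(x)$ has both a conflict and a support in $B(z)$. So $x$-equivalence has at least two classes, and the same is true of $y$-equivalence.

Some two values of $B(z)$ are inequivalent in both senses. Indeed, take an $x$-inequivalent pair. If it is $y$-equivalent, a value from another $y$-class is $x$-inequivalent to one of its members.

Name these two values 0 and 1. Choose a value of $B(x)$ that supports exactly one of them, and a second value that supports the other. With suitable names, the relation on these values is $x\le z$, $x\ge z$ or $x=z$. Do the same for $y$. Up to exchanging 0 and 1 in all three variables, each of the nine combinations is $S$ or an open gadget. So (3) fails. □

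**Example 2.** Every closed gadget is hereditarily chordal but not brace-free. The instance $S$ is brace-free but not hereditarily chordal. Forests belong to both classes.

**Lemma 4.** *Let $B$ be an arc consistent box of a hereditarily chordal instance. A variable $y$ with no earlier neighbour in $\Gamma(B)$ is the first variable of its connected component.*

*Proof.* Otherwise take a shortest path from $y$ to an earlier variable. Its latest vertex cannot be internal, since the two neighbours of that vertex on the path would be adjacent. So its latest vertex is $y$, and $y$ has an earlier neighbour. □

These instances can have unbounded treewidth, but their solutions have a short description. The description is an AND/OR graph (Dechter and Mateescu 2007), and our task is to bound its size. Indexing it by a variable and two values, and building it incrementally, are reminiscent of the Mal'tsev algorithm of Bulatov and Dalmau (2006).

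Let $B$ be a box with $\mathrm{Sol}(B)\ne\emptyset$. Its *tightening* keeps only the values used in $\mathrm{Sol}(B)$. A box equal to its tightening is *tight*, and tight boxes are arc consistent. If $B'$ is the tightening of $B$, the *factors* of $B$ are the restrictions of $B'$ to the components of $\Gamma(B')$. The set $\mathrm{Sol}(B)$ is the product of the solution sets of the factors. We use the following observation.

> $(*)$ A tight box $\Phi$ with connected graph is a factor of $B$ if and only if $\mathrm{Sol}(B)=\mathrm{Sol}(\Phi)\times T$ for some set $T$ of assignments to the other variables of $B$.

For the "if" direction, the product shows that $B'$ agrees with $\Phi$ on the variables of $\Phi$, and that no edge of $\Gamma(B')$ leaves them.

Let $I$ be a CSP that has a solution. An *opening* is the restriction of a solution to an initial segment of the variables, possibly empty. For an opening $s$, let $B_s$ be the box of all values of later variables that are compatible with $s$. Let $F(s)$ be its set of factors, and let $\mathcal F(I)$ be the union of all the sets $F(s)$.

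**Lemma 5.** *If $I$ is hereditarily chordal, then $|\mathcal F(I)|\le n+n^2d^2$.*

*Proof.* The empty opening has at most $n$ factors. For any other $\Phi\in\mathcal F(I)$, take a shortest opening that has $\Phi$ as a factor. Write it as $(s,b)$, where $b$ is a value of its last variable $y$. If $\Phi$ belonged to $F(s,b')$ for every opening $(s,b')$, then $(*)$ would give $\Phi\in F(s)$. Hence
$$\Phi\in F(s,b)\setminus F(s,b')$$
for some opening $(s,b')$. This difference has at most $n$ members. It remains to show that it depends only on $(y,b,b')$.

Suppose that $(t,b)$ and $(t,b')$ are also openings. Consider the box with $\{s_x,t_x\}$ at each $x<y$, with $\{b,b'\}$ at $y$, and with full domains after $y$. Let $B$ be its tightening. Both $b$ and $b'$ are compatible with $s$ and with $t$, so $y$ has no earlier neighbour in $\Gamma(B)$. By Lemma 4, the component $K$ of $y$ contains no earlier variable.

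The set $\mathrm{Sol}(B)$ is the product of its projections on $K$ and on the complement of $K$. Thus, for $r\in\{s,t\}$ and $\beta\in\{b,b'\}$,
$$\mathrm{Sol}(B_{(r,\beta)})=U_\beta\times V_r .$$
Here $U_\beta$ consists of assignments to $K\setminus\{y\}$ and does not depend on $r$. The set $V_r$ consists of assignments to the later variables outside $K$ and does not depend on $\beta$. So every factor in $F(r,\beta)$ lies inside $K$ or outside $K$. Those inside depend only on $\beta$, and those outside depend only on $r$. Consequently
$$F(s,b)\setminus F(s,b')=F(t,b)\setminus F(t,b').$$
There are at most $nd^2$ triples $(y,b,b')$, which gives the bound. □

A *box query* on $I$ asks whether $I$ has a solution inside given subsets of its domains.

**Lemma 6.** *Box queries on hereditarily chordal CSPs can be answered in polynomial time.*

*Proof.* Suppose first that $I$ has a solution. Let $\Phi\in F(s)$ have first variable $y$, and let $b\in\Phi(y)$. Form $\Phi_b$ from $\Phi$ by removing $y$ and all values that conflict with $b$. The factors of $\Phi_b$ are the *$b$-children* of $\Phi$. There are none if $y$ is the only variable of $\Phi$.

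The children belong to $\mathcal F(I)$. Indeed, write $\mathrm{Sol}(B_s)=\mathrm{Sol}(\Phi)\times T$, and use a member of $T$ to extend $s$ to an opening $s'$ on all variables before $y$. Then $\mathrm{Sol}(B_{(s',b)})=\mathrm{Sol}(\Phi_b)\times T'$ for some nonempty $T'$, and $(*)$ applies.

The *diagram* of $I$ consists of the factors of the empty opening, called *roots*, and all their descendants. Each box is stored once, with pointers to its children. By Lemma 5 the diagram has polynomial size.

*The diagram answers box queries.* A factor has a solution inside the query sets if and only if its first variable has a value $b$, permitted by the query, such that all $b$-children have solutions inside the query sets. Evaluate this in order of increasing number of variables, and then test all roots.

*Box queries build the diagram.* To find the roots, ask which values occur in solutions. To find the $b$-children of $\Phi$, we need to know which values occur together with $b$ in $\mathrm{Sol}(\Phi)$. Every member of $\mathrm{Sol}(\Phi)$ extends to a solution of $I$, so each such question is a box query on $I$. Polynomially many queries suffice in all.

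Now let $I$ be arbitrary, and let $I_m$ be its restriction to the first $m$ variables. Each $I_m$ is hereditarily chordal, and queries on $I_1$ are trivial. By trying each value of $x_{m+1}$, a query on $I_{m+1}$ reduces to at most $d$ queries on $I_m$. So from the stored diagram of $I_m$ we can, in polynomial time, either build the diagram of $I_{m+1}$ or find that $I_{m+1}$ has no solution. In the latter case all queries on $I$ have answer no. There are $n$ stages, and Lemma 5 bounds the size of the diagram at each of them. □

**Theorem 2.** *Hereditarily chordal QCSPs can be decided in polynomial time.*

*Proof.* Apply R3 and ordinary arc consistency until neither deletes a value. As in Theorem 1, no value used in a play of a winning strategy is deleted. Answer false if a domain becomes empty or a universal variable loses a value. Otherwise we have an equivalent arc consistent instance in which no universal variable has an earlier neighbour.

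By Lemma 4, every component has at most one universal variable, which comes first in that component. The games on different components are independent. Hence the instance is true if and only if it has a solution and every universal value occurs in a solution. Lemma 6 decides these conditions. □

### Instances with bounded memory

**Definition 7.** An instance has *memory $k$* if the following holds for all variables $x<w_1<\dots<w_k<z$ and every consistent assignment to $w_1,\dots,w_k$. The relation between $x$ and $z$, restricted to the values compatible with that assignment, is a Cartesian product, possibly empty.

**Theorem 3.** *For fixed $k$, QCSPs with memory $k$ can be decided in polynomial time.*

*Proof.* Let $s,t$ be consistent assignments to the first $i\ge k$ variables that are not dead and agree on their last $k$ values. Fix a later variable $z$, and let $Z$ be the set of its values compatible with these $k$ values. For each of the other assigned variables $x$, both $s_x$ and $t_x$ are compatible with the $k$ values and have a support in $Z$. By Definition 7 they have the same supports in $Z$. Hence $P_s=P_t$.

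So each level of the game has at most $d^k$ different residual instances at positions that are not dead. Generate them level by level and evaluate the game backwards. □

### Orderings within blocks

Permuting variables within a quantifier block preserves truth. As with the BTP (Cooper, Jeavons, and Salamon 2010; Gao, Yin, and Zhou 2011), a good permutation is easy to find.

**Proposition 1.** *In polynomial time one can find a permutation within blocks that makes an instance brace-free, or determine that none exists. The same holds for hereditary chordality.*

*Proof.* Each property excludes a list of triples $(\{x,y\},z)$ from appearing with $z$ last. The list can be computed in polynomial time by Lemmas 1 and 3. Build the order backwards. At each step, remove from the last remaining block a variable $z$ that forms no listed triple $(\{x,y\},z)$ with two other remaining variables. If a valid order exists, its restriction to the remaining variables shows that a choice is always available. □

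## Intractable Classes

An instance *collapses to* an instance $G$ with the same number of variables if its values can be mapped to those of $G$, variable by variable in order, preserving both compatibility and conflict. Every pattern that occurs in the instance then occurs in $G$.

We reduce from quantified Boolean formulas in 3-CNF or 3-DNF, whose truth problems are PSPACE-complete (Stockmeyer and Meyer 1973). We assume that no variable is repeated in a clause or term. Parts 1 and 2 below are standard encodings; for hardness on acyclic networks, see also Gottlob, Greco, and Scarcello (2005).

**Lemma 7.** *Truth is PSPACE-hard on each of the following families.*

1. *Instances in which every conflict involves the last variable.*
2. *For either fixed $G\in\{N,E\}$, instances in which every pair of neighbours collapses to $G$.*
3. *For any fixed open or closed gadget $G$, instances in which every variable has at most two earlier neighbours, and a variable with two of them forms with them either*
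   - *a copy of $G$ on three consecutive variables, or*
   - *only when $G$ is closed, an instance that collapses to $S$.*

*The CSPs in each family of part 3 are NP-hard.*

*Proof.* In each construction we keep the quantified Boolean variables and append only existential variables.

For part 1, take a DNF formula. Append one variable whose values are the terms. A term conflicts with the Boolean values that falsify one of its literals.

For part 2, take a CNF formula and append a variable $c$ for each clause. For $E$, its values are the satisfying assignments of the clause, and each conflicts with the Boolean values that disagree with it. Projecting onto the coordinate $v$ collapses a neighbouring pair $(v,c)$ to $E$. For $N$, the values of $c$ are the literals of the clause, and each conflicts with the one Boolean value that falsifies it. Every pair of neighbours then has exactly one conflict, so it collapses to $N$.

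For part 3, start from the instance just built for $N$. Remove each conflict, say between $v=\beta$ and $c=\ell$, and append for it a fresh copy of $G$ on consecutive variables $x,y,z$. Add the two conflicts
$$(v=\beta)\not\sim(x=0),\qquad (c=\ell)\not\sim(y=1).$$
In every gadget, $000$ and $111$ are solutions, and no solution has $x=1$ and $y=0$. The copy can therefore be completed exactly when $v=\beta$ and $c=\ell$ do not both hold. All copies follow the old variables, so truth is preserved.

The old variables now have no earlier neighbours. The only earlier neighbour of $x$ is $v$, and those of $z$ are $x$ and $y$. The earlier neighbours of $y$ are $c$ and, if $G$ is closed, $x$. In that case $c$ and $x$ are not neighbours, and the only conflicts on $(c,x,y)$ join $y=1$ to $c=\ell$ and to $x=0$. Sending $\ell$ to 0 and the other values of $c$ to 1 collapses this triple to $S$.

If the formula is purely existential, the construction is a reduction from 3-SAT. □

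## The Dichotomy

**Theorem 4.** *Let $\chi$ be an ordered pattern with last variable $z$. The class $\mathrm{QCSP}(\overline\chi)$ is in P in each of the following cases.*

1. *There is no negative edge.*
2. *There are exactly two active variables, one of which is $z$, and $\chi^\circ$ occurs in both $N$ and $E$.*
3. *There are exactly three active variables $x,y,z$, every negative edge meets $z$, no inactive variable is above $x$ or above $y$, and $\chi^\circ$ occurs in all four open gadgets. In addition, $\chi^\circ$ occurs*
   - *(a) in all four closed gadgets, or*
   - *(b) in $S$.*

*In all other cases the class is PSPACE-complete. Given $\chi$, one can decide in polynomial time which case holds.*

*Proof.* We begin with the algorithms. Instances with fewer variables than $\chi$ are decided by exhaustive search, so consider larger instances.

In case 1, a solution would give an occurrence of $\chi$: map the variables along a linear extension, and send all points of a variable to the value of its image in the solution. So the instance is false.

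In case 2, let $x$ be the other active variable. Let $W_1$ be the set of inactive variables below $x$, and $W_2$ the set of other inactive variables. There is a linear extension of the form $W_1,x,W_2,z$. Branch on the first $|W_1|$ variables. We claim that each residual instance $P_s$ has memory $|W_2|$.

Otherwise, some restricted relation in Definition 7 is not a product. It then has values with $a\sim\gamma$, $a'\sim\delta$ and $a\not\sim\delta$. These four values form $N$ or $E$, so $\chi^\circ$ occurs on them. Send the points of $W_1$ to the values of $s$, and those of $W_2$ to the assignment in Definition 7. These values are compatible with each other and with the four values. Since inactive variables meet only positive edges, this is an occurrence of $\chi$, a contradiction. Theorem 3 now applies.

In case 3, some linear extension puts all $k$ inactive variables first. Branch on the first $k$ variables. If $\chi^\circ$ occurred in $P_s$, sending the inactive points to the values of $s$ would give an occurrence of $\chi$ in $P$. So $P_s$ contains no instance in which $\chi^\circ$ occurs. In case (a), Lemma 1 and Theorem 1 apply. In case (b), Lemma 3 and Theorem 2 apply.

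Now suppose that none of the cases holds. Membership in PSPACE is immediate. We find a family from Lemma 7 in which $\chi$ never occurs.

Suppose that some negative edge misses $z$. In family 1, one of its two variables would be mapped to the last variable of the instance, which leaves no image for $z$. So we may assume that every negative edge meets $z$. Let $r\ge1$ be the number of active variables other than $z$. An occurrence sends them to $r$ distinct earlier neighbours of the image of $z$.

If $r=1$, then $\chi^\circ$ fails to occur in $N$ or in $E$, and the corresponding family 2 avoids $\chi$. If $r\ge3$, every family 3 avoids $\chi$. If $r=2$, with active variables $x,y,z$, one of the following holds.

- *An inactive variable $w$ is above $x$ or above $y$.* Use family 3 with any open gadget. The images of $x,y,z$ would be consecutive. The image of $w$ would be a fourth variable lying between two of them, which is impossible.
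- *The core does not occur in some open gadget $G$.* Use family 3 for $G$.
- *The core occurs neither in $S$ nor in some closed gadget $G$.* Again use family 3 for $G$.

Finally, the criterion involves a constant number of occurrence tests in Boolean instances with at most three variables. Once the map on variables is fixed, each point receives a bit and each edge is a binary Boolean constraint. So each test reduces to 2-SAT. □

**Example 3.** The broken triangle and the braced broken triangle fall under case 3(a), and $\chi_{\rm ch}$ falls under case 3(b). Now add the single positive edge $a'b'$ to the braced broken triangle. The result does not occur in $S$, which has no broken triangle. It does not occur in a closed gadget, where $x$ and $y$ have a conflict. Its class is therefore PSPACE-complete.

Letting a pattern refer to quantifiers gives nothing essentially new. In a *labelled* pattern, some variables are marked $\exists$ or $\forall$ and must be mapped to variables of that kind.

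**Corollary 1.** *The class defined by a labelled ordered pattern is in P if the underlying pattern satisfies case 1, 2 or 3 of Theorem 4 and the only label, if any, is $\exists$ on the last variable. Otherwise the class is NP-hard or coNP-hard.*

*Proof.* With a label $\forall$, the class contains all CSPs. With a label $\exists$ on a variable other than the last, it contains the instances of Lemma 7(1) built from purely universal DNF formulas, and these are coNP-hard. Labels only enlarge the class, so they preserve hardness.

It remains to treat a pattern from cases 1–3 whose only label is $\exists$ on the last variable. If it has a negative edge, first apply R3, answering false if a domain is emptied or a universal value is lost. No universal variable then has an earlier neighbour, so the unlabelled pattern does not occur either.

Suppose instead that the pattern has $k$ variables and no negative edge. An instance of the class with an existential variable in position $k$ or later has no solution. For any other instance, branch on the first $k-1$ variables. The residual instances are purely universal, and are true exactly when they have no conflict. □

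For generalizations of trees we can also treat arbitrary sets of patterns. Call an ordered pattern *local* if it has at most three variables, or if every other variable is joined to the last one by a negative edge.

**Theorem 5.** *Let $\mathcal K$ be defined by forbidding a finite or infinite set of local ordered patterns, and suppose that $\mathcal K$ contains all forests. Then at least one of the following holds:*

1. *all instances in $\mathcal K$ are brace-free;*
2. *all instances in $\mathcal K$ are hereditarily chordal;*
3. *truth is PSPACE-hard on $\mathcal K$ and NP-hard on the CSPs in $\mathcal K$.*

*Hence the brace-free and the hereditarily chordal instances are exactly the maximal tractable classes of this kind, for QCSPs unless P = PSPACE and for CSPs unless P = NP.*

*Proof.* The class $\mathcal K$ is closed under deleting variables and values and under changing quantifiers. Suppose that (1) and (2) fail. By Lemmas 1 and 3, $\mathcal K$ contains an open gadget $G$, or it contains both $S$ and a closed gadget $G$.

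Consider family 3 of Lemma 7 for this $G$. No variable has three earlier neighbours, so a local pattern that occurs there has at most three variables. The instance induced on their images is a forest, or is a copy of $G$, or collapses to $S$ with $G$ closed. In each case the pattern occurs in a member of $\mathcal K$, so it is not forbidden. Thus the whole family lies in $\mathcal K$, which gives (3).

The two named classes are each defined by one local pattern. They are tractable by Theorems 1 and 2. By Example 2 they contain all forests and are incomparable. □

## Conclusions

For a single forbidden pattern that is ordered by the prefix and has a last variable, binary QCSPs are in P or PSPACE-complete. Apart from trivial cases and branching on the first few variables, tractability has three sources: the absence of braced broken triangles, hereditary chordality, and bounded memory. The broken-triangle property is not maximal. The brace-free class is its unique maximal tractable extension by local patterns, unless P = PSPACE.

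The classification does not cover patterns without a last variable, or patterns with an order or disequalities on their values. In particular, it does not cover the min-of-max classes of Gao, Yin, and Zhou (2011), nor their classes that shift variables between blocks. Classifying those settings remains open.

## References

Börner, F.; Bulatov, A.; Jeavons, P.; and Krokhin, A. 2003. Quantified constraints: Algorithms and complexity. In *Proc. CSL*.

Bulatov, A., and Dalmau, V. 2006. A simple algorithm for Mal'tsev constraints. *SIAM Journal on Computing* 36(1).

Carbonnel, C.; Cohen, D. A.; Cooper, M. C.; and Živný, S. 2019. On singleton arc consistency for CSPs defined by monotone patterns. *Algorithmica* 81. arXiv:1704.06215.

Cohen, D. A.; Cooper, M. C.; Creed, P.; Marx, D.; and Salamon, A. Z. 2012. The tractability of CSP classes defined by forbidden patterns. *Journal of Artificial Intelligence Research* 45:47–78.

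Cooper, M. C.; El Mouelhi, A.; and Terrioux, C. 2019. Variable elimination in binary CSPs. *Journal of Artificial Intelligence Research* 66:589–624.

Cooper, M. C., and Escamocher, G. 2012. A dichotomy for 2-constraint forbidden CSP patterns. In *Proc. AAAI*. arXiv:1201.3868.

Cooper, M. C.; Jeavons, P. G.; and Salamon, A. Z. 2010. Generalizing constraint satisfaction on trees: Hybrid tractability and variable elimination. *Artificial Intelligence* 174.

Cooper, M. C., and Živný, S. 2017. The power of arc consistency for CSPs defined by partially-ordered forbidden patterns. *Logical Methods in Computer Science* 13(4:26).

Dechter, R., and Mateescu, R. 2007. AND/OR search spaces for graphical models. *Artificial Intelligence* 171.

Gao, J.; Yin, M.; and Zhou, J. 2011. Hybrid tractable classes of binary quantified constraint satisfaction problems. arXiv:1104.4910.

Gottlob, G.; Greco, G.; and Scarcello, F. 2005. The complexity of quantified constraint satisfaction problems under structural restrictions. In *Proc. IJCAI*.

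Jégou, P., and Terrioux, C. 2015. The extendable-triple property: A new CSP tractable class beyond BTP. In *Proc. AAAI*.

Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. In *Proc. STOC*.
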